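\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inner}[1]{{\left\langle #1 \right\rangle}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\so}{\mathbb{SO}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\smin}{s_{\min}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bZ}{\mathbf{Z}}
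\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ck}{\mathcal{K}}

\title{Adversarial Examples for Random Networks without Rotation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely \cite{daniely2025} proved that a rotation invariant random first layer forces adversarial examples, whatever odd network follows it. Among i.i.d.\ weights only Gaussian ones are rotation invariant, while common initializations are uniform. We ask whether this matters, and find that it depends on weight sharing. For a fully connected first layer, every symmetric log-concave law forces adversarial examples at the optimal relative distance $O(d^{-1/2})$, at any width and depth. For a convolutional first layer, the theorem fails for every non-Gaussian symmetric law. On typical inputs with $d$ channels the Gaussian bound is $O(d^{-1})$, but up to logarithms uniform weights allow robustness at distance $d^{-1/3}$, and random signs at distance $d^{-1/4}$. No symmetric law allows more than $O(d^{-1/4})$.
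\end{abstract}

\section{Introduction}
Since the discovery of adversarial examples by Szegedy et al.\ \cite{szegedy}, random networks have served as a model in which their existence can be proved. For fully connected networks with Gaussian weights and input dimension $d$, a perturbation of relative size about $1/\sqrt d$ changes the sign of the output. This was shown by Daniely and Schacham \cite{ds}, and under successively weaker assumptions on the widths in \cite{bubeck,bartlett,montanari}. Daniely and Mehalel \cite{dm} obtained the optimal distance for Gaussian convolutional networks of constant depth with smooth activations. The most general statement about architectures is due to Daniely \cite{daniely2025}. If the activations are odd, then the randomness of the \emph{first} layer suffices, and the remaining layers may be chosen at will. The proof applies isoperimetry on $\so(d)$, so it needs the first layer to be exactly rotation invariant.

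This hypothesis excludes every i.i.d.\ initialization but the Gaussian one. In particular it excludes the original initialization of Glorot and Bengio \cite{glorot}, which is uniform on an interval. One may expect a central limit theorem to close the gap. However, the later layers are arbitrary and see arbitrarily many neurons, so they can detect any deviation from Gaussianity. We therefore ask: \emph{which laws of the first layer's weights force adversarial examples, whatever odd network comes next?}

For a fully connected first layer we show that rotation invariance is not needed. Every symmetric log-concave law gives the optimal distance, with universal constants. In place of a group action, the proof uses a dimension-free isoperimetric inequality for pairs of correlated random vectors. For a convolutional first layer we show that rotation invariance is essential: the bound of \cite{daniely2025} characterizes the Gaussian among symmetric laws. For every other law, the largest possible robustness at well conditioned inputs is determined, up to a constant factor, by an isoperimetric problem in the \emph{rank} metric. For uniform weights it exceeds even $1/\sqrt d$ by a power of $d$.

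The results have limitations. Our failure probability in the fully connected case decays more slowly than the Gaussian one, and we give no algorithm. In our robust convolutional networks the later layers are designed for the given input, as the theorem of \cite{daniely2025} permits, and we do not bound the number of neurons. Finally, for uniform weights we leave a gap between the exponents $1/3$ and $1/4$.

\subsection{Related Work}
The works \cite{ds,bubeck,bartlett,montanari,dm} use a Gaussian first layer together with the randomness of the later layers. Arbitrary classifiers are treated in \cite{fawzi,mahloujifar}, where the randomness comes from a concentrated input distribution. Here the input is fixed, and the adversary controls only a $d$-dimensional subspace of a hidden layer of unbounded dimension. The recent paper \cite{brittle} proves brittleness of general architectures after training, when the data lie in a subspace.

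Our positive result can be read as a statement on non-interactive correlation distillation \cite{nicd}: the points near the input are players who see correlated data and try to agree on a balanced bit. Witsenhausen \cite{witsenhausen} showed that maximal correlation tensorizes. Through Cheeger's inequality this controls the expansion of a product of pairs with a quadratic loss, which is too much for our purpose. Theorem \ref{thm:tensor} loses only a constant. It is an analogue of the theorem of Bobkov and Houdr\'e \cite{bh} on Cheeger constants of product measures, and it is proved by the two-function induction used in \cite{dmn}. Lemma \ref{lem:one_dim} follows the overlap method for conductance \cite{ls}.

Our negative results rest on the identifiability of linear mixtures of independent non-Gaussian variables \cite{klr}, which is the basis of independent component analysis \cite{comon}. Lemma \ref{lem:ica} adapts its classical proof. Lemma \ref{lem:signs} adapts the sparse basis argument of Golovnev, Regev and Weinstein \cite{grw}. Lemma \ref{lem:edge} combines random projections with the counting of sign patterns, a combination familiar from \cite{bes}.

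\section{Setting}

\subsubsection*{Notation}
An input with $d$ channels and $n$ positions is a matrix $X\in M_{d\times n}$, and $X_j$ is its $j$'th row. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|X\|_\spec$ for the spectral norm and $\smin(X)$ for the $d$'th largest singular value. For a square matrix $D$, the principal submatrix indexed by $S$ is $D_S$. Logarithms are natural. The positive constants $c,C$, and those hidden in $\lesssim$, may change from line to line and are universal unless we say otherwise.

\subsubsection*{Random Convolutional Networks}
Given a width $w$ and a stride $s$, let $T(X)$ be the matrix with $dw$ rows whose columns are the windows of $w$ consecutive columns of $X$, taken at distance $s$ from each other. Let $\nu$ be a symmetric law on $\reals$ other than the point mass at $0$. A \emph{$\nu$-network} is a random function
\[
f(X)=g(W\,T(X)),
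\]
where $W\in M_{m\times dw}$ has i.i.d.\ entries with law $\nu$, and $g$ is a continuous odd real function that is independent of $W$. The number $m$ of filters is arbitrary. The function $g$ stands for the first activation and all later layers, so every layered network with continuous odd activations and such a first layer is included. The network is \emph{fully connected} if $n=w=1$, that is, $f(\bx)=g(W\bx)$ for $\bx\in\reals^d$.

We call $f$ \emph{$\rho$-robust at $X_0$} if $f>0$ on the whole ball $\|X-X_0\|\le\rho$, or $f<0$ on the whole ball. So $f$ is not $\rho$-robust exactly when $f(X_0)=0$ or the ball contains an $X$ with $\sign f(X)\ne\sign f(X_0)$. For Gaussian $\nu$ and even $d$, Theorem 3.1 of \cite{daniely2025} says that
\begin{equation}\label{eq:gauss}
\Pr\left(f\text{ is }\tfrac{\tau}{\sqrt{d-2}}\|X_0\|_\spec\text{-robust at }X_0\right)\le 2e^{-\tau^2/32}.
\end{equation}

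\subsubsection*{Weight Distributions}
The law $\nu$ is \emph{log-concave} if it has a log-concave density. It has a \emph{hard edge} if, after rescaling, it is supported on $[-1,1]$ and there is $\kappa>0$ with $\nu([1-t,1])\ge\kappa t$ for all $t\in[0,1]$. Uniform and truncated Gaussian laws have both properties. The \emph{Rademacher} law is uniform on $\{\pm1\}$.

\section{Main Results}

We begin with fully connected first layers, where the Gaussian rate holds for all log-concave laws.

\begin{theorem}\label{thm:fc}
Let $\nu$ be log-concave and let $f$ be a fully connected $\nu$-network. Fix $\bx_0\in\reals^d$ and $0<\tau\le\sqrt d$. With probability at least $1-Ce^{-c\sqrt\tau}$, either $f(\bx_0)=0$ or there is $\bx$ with $\sign f(\bx)\neq\sign f(\bx_0)$ and
\[
\|\bx-\bx_0\|_\infty\le\frac{\tau}{d}\|\bx_0\|,\qquad\text{and hence}\qquad\|\bx-\bx_0\|\le\frac{\tau}{\sqrt d}\|\bx_0\|.
\]
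\end{theorem}

The constants do not depend on $\nu$, $m$ or $g$. Both distances are of optimal order, already for a single linear neuron. Some assumption on $\nu$ beyond moments is necessary, even at depth two and polynomial width.

\begin{proposition}\label{prop:fc_signs}
Let $\bw_1,\ldots,\bw_{d^3}\in\{\pm1\}^d$ be independent and uniform, and let $\sigma(t)=\max(-1,\min(1,2t))$. With probability $1-o_d(1)$, the network $f(\bx)=\sum_i\sigma(\inner{\bw_i,\bx})$ is $\frac{1}{8\sqrt{\log d}}$-robust at $\be_1$.
\end{proposition}

With weight sharing, log-concavity no longer suffices.

\begin{theorem}\label{thm:conv_lower}
Let $\nu$ be non-Gaussian and let $X_0\in M_{d\times n}$ have rank $d$. There is a $\nu$-network with $w=s=1$ and three $\tanh$ layers, the last two deterministic, that is $\rho\,\smin(X_0)$-robust at $X_0$ with probability $1-o_d(1)$. Here one can take
\begin{enumerate}
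\item $\rho=1/8$ for every such $\nu$;
\item $\rho=c_\nu\, d^{1/6}/\log^2 d$ if $\nu$ has a hard edge, where $c_\nu>0$ depends only on $\nu$;
\item $\rho=c\,d^{1/4}/\log d$ if $\nu$ is Rademacher.
\end{enumerate}
\end{theorem}

The first item shows that \eqref{eq:gauss} fails, by a factor of order $\sqrt d$, for every non-Gaussian $\nu$. Other widths and strides are covered by applying the theorem to $T(X_0)$ when it has full row rank, since $T$ is $\sqrt{\lceil w/s\rceil}$-Lipschitz. The next theorem shows that the third item is optimal up to the logarithm for well conditioned inputs. It is the argument of \cite{daniely2025} with sign changes in place of rotations.

\begin{theorem}\label{thm:conv_upper}
For every $\nu$-network $f$, every $X_0$ and every $\tau>0$, the probability that $f$ is $2\sqrt{(1+\tau)\|X_0\|_\spec\|X_0\|}$-robust at $X_0$ is at most $2e^{-2\tau^2}$.
\end{theorem}

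To compare the bounds, suppose that $\smin(X_0)\gtrsim\|X_0\|_\spec$, as holds for a typical (say, Gaussian) input with $n\ge2d$. All singular values are then of order $\|X_0\|/\sqrt d$. The largest radius at which a $\nu$-network can be robust with probability $1/2$, divided by $\|X_0\|$, is as follows.
\begin{center}
\begin{tabular}{lll}
law of the weights & lower bound & upper bound\\ \hline
Gaussian, $d$ even & & $O(d^{-1})$ \cite{daniely2025}\\
any other symmetric law & $\Omega(d^{-1/2})$ & $O(d^{-1/4})$\\
uniform, truncated Gaussian & $\Omega(d^{-1/3}/\log^2d)$ & $O(d^{-1/4})$\\
Rademacher & $\Omega(d^{-1/4}/\log d)$ & $O(d^{-1/4})$
\end{tabular}
\end{center}

Theorem \ref{thm:conv_lower} comes from a characterization in which networks do not appear. For real $r>0$, call a compact set $\ca\subseteq M_{k\times d}$ \emph{$r$-separated} if $\rank(A+A')>r$ for all $A,A'\in\ca$. That is, $\ca$ and $-\ca$ are more than $r$ apart in the rank metric. Here $k$ is arbitrary, and $\nu(\ca)$ denotes the probability of $\ca$ under i.i.d.\ entries with law $\nu$.

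\begin{theorem}\label{thm:rank}
Let $X_0\in M_{d\times n}$ have rank $d$, and let $r>0$ and $0<p<1$.
\begin{enumerate}
\item If some $\nu$-network is $\sqrt r\,\|X_0\|_\spec$-robust at $X_0$ with probability greater than $p$, then there is an $r$-separated set with $\nu(\ca)>p/2$.
\item If $\nu$ is non-Gaussian and there is an $r$-separated set with $\nu(\ca)>p/2$, then some $\nu$-network of the form in Theorem \ref{thm:conv_lower} is $\frac15\sqrt r\,\smin(X_0)$-robust at $X_0$ with probability greater than $p$.
\end{enumerate}
\end{theorem}

\section{Isoperimetric inequalities for correlated pairs}

Let $0<h\le1$. An ordered pair $(Z,Z')$ of random vectors is \emph{$h$-expanding} if for all Borel sets $B,B'$,
\[
\Pr\left(1_B(Z)\ne1_{B'}(Z')\right)\ge h\min(p,1-p),\qquad\text{where }p=\Pr(Z\in B).
\]
In our application $Z$ and $Z'$ come from the first layer's pre-activations at two nearby inputs. Their laws differ, and may be almost mutually singular when the layer is wide. For this reason the definition involves two sets. The main fact we need is that expansion does not deteriorate with the number of neurons.

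\begin{theorem}[Tensorization]\label{thm:tensor}
Let $(Z_1,Z_1'),\ldots,(Z_m,Z'_m)$ be independent $h$-expanding pairs. Then $\bZ=(Z_i)_{i\le m}$ and $\bZ'=(Z'_i)_{i\le m}$ form an $\frac{h}{200}$-expanding pair.
\end{theorem}

Let $\Lambda(t)=\log\cosh t$ and $\chi(t)=\Lambda''(t)=\cosh^{-2}t$. For $a,b\in[0,1]$ define
\[
\Phi(a,b)=\Lambda\left(\frac{a-b}{h}\right)+\frac{1}{100}\,\chi\left(\frac{a-b}h\right)a(1-a).
\]

\begin{lemma}\label{lem:jensen}
Let $(Z,Z')$ be $h$-expanding, and let $a=a(Z)$ and $b=b(Z')$ take values in $[0,1]$. Then $\E\Phi(a,b)\ge\Phi(\E a,\E b)$.
\end{lemma}

We first deduce the theorem from the lemma.

\begin{proof} (of Theorem \ref{thm:tensor})
Let $a_i=\Pr(\bZ\in B\mid Z_1,\ldots,Z_i)$ and $b_i=\Pr(\bZ'\in B'\mid Z'_1,\ldots,Z'_i)$. Given the first $i-1$ pairs, $a_i$ is a function of $Z_i$ with mean $a_{i-1}$, and $b_i$ is a function of $Z_i'$ with mean $b_{i-1}$. Applying Lemma \ref{lem:jensen} $m$ times gives $\E\Phi(a_m,b_m)\ge\Phi(a_0,b_0)$.

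Since $a_m=1_B(\bZ)$, $b_m=1_{B'}(\bZ')$ and $\Lambda(t)\le|t|$, the left side is at most $\Pr(a_m\ne b_m)/h$. Since $\Lambda=-\frac12\log\chi\ge\frac12(1-\chi)$ and $0<\chi\le1$, the right side is at least $a_0(1-a_0)/100\ge\min(a_0,1-a_0)/200$.
\end{proof}

\begin{proof} (of Lemma \ref{lem:jensen})
Put $\bar t=(\E a-\E b)/h$, $U=(a-b)/h-\bar t$ and $H=\min(U^2,|U|)$. Then $\E U=0$. We claim that
\begin{equation}\label{eq:var}
\var(a)\le6\,\E H.
\end{equation}
Let $\mu$ be a median of $a$ and let $A=a-\mu$. Let $A'$ be $b+h\bar t-\mu$ truncated to $[-1,1]$. Then $|A|\le1$ and $|A-A'|\le h|U|$. Apply the expansion property to the events $\{A|A|>y\}$ and $\{A'|A'|>y\}$, and integrate over $y\in\reals$. As $0$ is a median of $A|A|$, this gives
\[
\E A^2\le\frac1h\,\E\big|A|A|-A'|A'|\big|\le\E\big[|U|(|A|+|A'|)\big].
\]
The last integrand is at most $2|U|$ if $|U|\ge1$. Otherwise it is at most $2|U||A|+U^2\le\frac12A^2+3U^2$. Hence $\E A^2\le\frac12\E A^2+3\E H$, which implies \eqref{eq:var}.

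For a smooth function $F$ let
\[
R_F=F(\bar t+U)-F(\bar t)-F'(\bar t)U=U^2\int_0^1(1-\theta)F''(\bar t+\theta U)\,d\theta.
\]
We have $|\chi'|\le2\chi$ and $\chi''=4\chi\tanh^2-2\chi^2\ge-2\chi$. The second inequality gives $R_\chi\ge-2R_\Lambda$. The first gives $\chi(\bar t+y)\ge e^{-2|y|}\chi(\bar t)$, and so
\begin{equation}\label{eq:remainder}
R_\Lambda\ge\chi(\bar t)\int_0^{|U|}(|U|-y)e^{-2y}dy\ge\frac14\chi(\bar t)H.
\end{equation}
For the last step, note that the integral exceeds $1/4$ at $|U|=1$, that its ratio to $U^2$ is decreasing in $|U|$, and that its ratio to $|U|$ is increasing.

Let $q(a)=a(1-a)\in[0,1/4]$. We have $|U|\,|q(a)-q(\E a)|\le|U|\,|a-\E a|\le H+(a-\E a)^2$. Therefore
\begin{align*}
\E[\chi(\bar t+U)q(a)]-\chi(\bar t)q(\E a)
&=\E[R_\chi q(a)]+\chi'(\bar t)\,\E[U(q(a)-q(\E a))]-\chi(\bar t)\var(a)\\
&\ge-\tfrac12\E R_\Lambda-\chi(\bar t)\left(2\E H+3\var(a)\right)\\
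&\ge-81\,\E R_\Lambda,
\end{align*}
by \eqref{eq:var} and \eqref{eq:remainder}. Since $\E\Lambda(\bar t+U)-\Lambda(\bar t)=\E R_\Lambda\ge0$, the lemma follows.
\end{proof}

We will apply expansion in the following multiplicative form.

\begin{corollary}\label{cor:geo}
Suppose that $(Z,Z')$ and $(Z',Z)$ are both $h$-expanding. With $p=\Pr(Z\in B)$ and $p'=\Pr(Z'\in B')$,
\[
\Pr(Z\in B,\ Z'\in B')\le\sqrt{pp'}\,e^{-h(2-p-p')/8}.
\]
\end{corollary}
\begin{proof}
Denote the left side by $P$. We may assume $0<P\le p\le p'$. Let $y=\frac{p-P}{p}+\frac{p'-P}{p'}$, so that $P^2\le pp'e^{-y}$. Expansion gives $y\ge(p+p'-2P)/p'\ge h(1-p')$. Also $y\ge p'-P\ge h(p'-p)$. Adding the two bounds, $2y\ge h(1-p)\ge h(2-p-p')/2$.
\end{proof}

It remains to treat a single neuron. We use three standard facts (see e.g.\ \cite{lv}, Section 5). Sums of independent log-concave variables are log-concave. A symmetric log-concave density with variance in $[1,5]$ is non-increasing on $[0,\infty)$, is at most $C$, and is at least $c$ on a universal interval $[-c_0,c_0]$. Finally, its tail function is log-concave, so the ratio of the density to the tail is non-decreasing.

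\begin{lemma}\label{lem:one_dim}
Let $S,V$ be independent symmetric log-concave variables of variance $1$, and let $a,b\in[-2,2]$ be distinct. Then $(Z,Z')=(S+aV,S+bV)$ is $c|a-b|$-expanding.
\end{lemma}
\begin{proof}
Put $\eta=|a-b|\le4$. Replacing $V$ by $-V$ if needed, assume $a\ge0$. Adding small independent Gaussians to $S,V$ and renormalizing changes their joint law arbitrarily little in total variation. So we may assume that their densities $\alpha,\beta$ are positive and smooth, with bounded derivatives. Let $\gamma(z)=\int\beta(v)\alpha(z-av)dv$ be the density of $Z$, and let $Q(z)=\Pr(Z>|z|)$. Since $\gamma/Q$ is non-decreasing on $[0,\infty)$,
\begin{equation}\label{eq:hazard}
Q\lesssim\gamma\qquad\text{and}\qquad|\gamma'|Q\le\gamma^2.
\end{equation}
The density of $(Z,Z')$ is $\pi(z,z')=\beta(v)\alpha(z-av)/\eta$, where $v=(z'-z)/(b-a)$. We claim that
\begin{equation}\label{eq:tv}
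\int|\partial_z\pi(z,z')|\,dz'\lesssim\frac{|\gamma'(z)|+\gamma(z)}{\eta}.
\end{equation}
By symmetry take $z\ge0$. The left side is at most $(I_1+|b|I_2)/\eta$, where
\[
I_1=\int|\beta'(v)|\alpha(z-av)\,dv,\qquad I_2=\int\beta(v)|\alpha'(z-av)|\,dv.
\]
Write $|\beta'(v)|=-\beta'(v)+2\beta'(v)1_{v<0}$ and integrate the first term by parts. This gives
\[
I_1=-a\gamma'(z)+2\int_{v<0}\beta'(v)\alpha(z-av)\,dv\le2|\gamma'(z)|+2\beta(0)\alpha(z).
\]
For $v\in[0,c_0/2]$ the point $z-av$ lies in $[-c_0,z]$, so $\beta(v)\alpha(z-av)\gtrsim\alpha(z)$. Hence $\alpha(z)\lesssim\gamma(z)$, which bounds $I_1$ as required. In the same way,
\[
I_2=-\gamma'(z)+2\int_{av>z}\beta(v)\alpha'(z-av)\,dv.
\]
The last integral vanishes if $a=0$. Suppose $a>0$. Concavity of $\log\alpha$ on $[0,c_0]$ and boundedness of $\alpha$ give $\alpha(0)-\alpha(t)\lesssim|t|$ for all $t$. Integrating by parts, the integral equals
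\[
\frac1a\int_{z/a}^\infty|\beta'(v)|\left(\alpha(0)-\alpha(z-av)\right)dv\lesssim\int_{z/a}^\infty|\beta'(v)|\left(v-\frac za\right)dv=\Pr(aV>z)\le2Q(z)\lesssim\gamma(z).
\]
This proves \eqref{eq:tv}.

Now fix $B,B'$ and let $u(z)=\Pr(Z'\in B'\mid Z=z)=\int_{B'}\pi(z,z')dz'/\gamma(z)$. By \eqref{eq:tv} and \eqref{eq:hazard}, $u$ is locally Lipschitz and $|u'|Q\lesssim\gamma/\eta$ almost everywhere. The probability of disagreement is $\Delta=\E|1_B(Z)-u(Z)|$. Let $\phi=3u^2-2u^3$. Then $|1_B-\phi|\le\frac32|1_B-u|$ and $|\phi'|=6u(1-u)|u'|\le6|1_B-u|\,|u'|$. By Fubini's theorem $\E|\phi(Z)-\phi(0)|\le\int|\phi'|Q$. Altogether, with $p=\Pr(Z\in B)$,
\[
\min(p,1-p)\le\E|1_B(Z)-\phi(0)|\le\frac32\Delta+\int|\phi'|Q\lesssim\frac{\Delta}{\eta}.\qedhere
\]
\end{proof}

\section{Proof of the Main Results}

\subsection{Fully connected first layer}
To prove Theorem \ref{thm:fc} we condition on $g$. The case $\bx_0=0$ is trivial. After rescaling and permuting coordinates, we may assume that $\nu$ has variance $1$, that $\|\bx_0\|=1$, and that the first coordinate $x_{0,1}$ is the largest in absolute value. Put $\eta=\tau/d$, so that $\eta\le1/\sqrt d\le|x_{0,1}|$. The candidate adversarial examples are
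\[
\bx^{\bs}=\bx_0+\eta\bs,\qquad\bs\in\Sigma=\{0\}\times\{\pm1\}^{d-1}.
\]
Let $R$ be the event that $f(\bx^\bs)>0$ for all $\bs\in\Sigma$. We expose columns of $W$ one at a time. Each column reduces the chance of $R$ by a factor $e^{-c\eta}$, as long as the columns already exposed do not predict the label too well.

\begin{lemma}\label{lem:block}
For every $J\subseteq\{2,\ldots,d\}$ there is an event $G_J$, depending only on the columns of $W$ indexed by $J$, such that $\Pr(G_J)\ge1/3$ and $\Pr(R\cap G_J)\le e^{-c\eta|J|}$.
\end{lemma}

\begin{proof} (of Theorem \ref{thm:fc})
We may assume $\tau\ge4$, and so $d\ge16$. Choose $K=\lfloor\sqrt\tau\rfloor$ disjoint subsets $J$ of $\{2,\ldots,d\}$, each of size at least $d/(2K)$. The corresponding events $G_J$ are independent. Hence
\[
\Pr(R)\le(2/3)^K+Ke^{-c\tau/(2K)}\le Ce^{-c\sqrt\tau}.
\]
The same bound holds for $-f$. Outside these two events, if $f(\bx_0)\ne0$ then some $f(\bx^\bs)$ has a different sign.
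\end{proof}

\begin{proof} (of Lemma \ref{lem:block})
Let $J=\{j_1,\ldots,j_N\}$, and let $\cf_i$ be generated by the columns $j_1,\ldots,j_i$ of $W$. The process
\[
b_i=\frac1{|\Sigma|}\sum_{\bs\in\Sigma}\Pr(f(\bx^\bs)>0\mid\cf_i)
\]
is a non-negative martingale. Since $g$ is odd and $W$ is symmetric, $b_0\le1/2$. Let $G_i$ be the event that $b_0,\ldots,b_{i-1}\le3/4$, and let $G_J=G_N$. Doob's maximal inequality gives $\Pr(G_J)\ge1/3$.

Let $E_i(\bs)$ be the event that $f(\bx^{\bs'})>0$ for all $\bs'\in\Sigma$ that agree with $\bs$ outside $\{j_1,\ldots,j_i\}$. Define
\[
p_i(\bs)=\Pr(E_i(\bs)\mid\cf_i),\qquad\Gamma_i=\prod_{\bs\in\Sigma}p_i(\bs)^{1/|\Sigma|}.
\]
The arithmetic mean of the $p_i(\bs)$ is at most $b_i$. Also $\Pr(R\mid\cf_N)\le\Gamma_N$, because $R\subseteq E_N(\bs)$ for every $\bs$.

Fix $i<N$ and $\bs$. Write $j=j_{i+1}$, and let $\tilde\bs$ be $\bs$ with coordinate $j$ negated. Then $E_{i+1}(\bs)=E_i(\bs)\cap E_i(\tilde\bs)$. Given $\cf_i$, these two events are determined, respectively, by the vectors $\bZ,\bZ'\in\reals^m$ with coordinates
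\[
Z_l=S_l+x^\bs_jW_{lj},\qquad Z'_l=S_l+x^{\tilde\bs}_jW_{lj},\qquad\text{where }S_l=\sum_{k\notin\{j_1,\ldots,j_{i+1}\}}x_k^\bs W_{lk}.
\]
The pairs $(Z_l,Z_l')$ are independent of each other and of $\cf_i$. The variable $S_l$ is symmetric, log-concave and independent of $W_{lj}$. Its standard deviation lies between $|x_{0,1}|$ and $\|\bx^\bs\|\le2$. The two coefficients of $W_{lj}$ differ by $2\eta$ and are at most $2|x_{0,1}|$ in absolute value. After dividing by the standard deviation of $S_l$, Lemma \ref{lem:one_dim} shows that each pair is $c\eta$-expanding in both orders. Theorem \ref{thm:tensor} and Corollary \ref{cor:geo} now give
\[
\Pr(E_{i+1}(\bs)\mid\cf_i)\le\sqrt{p_i(\bs)p_i(\tilde\bs)}\;e^{-c\eta(2-p_i(\bs)-p_i(\tilde\bs))}.
\]
Take the geometric mean over $\bs$. By H\"older's inequality,
\[
\E[\Gamma_{i+1}\mid\cf_i]\le\prod_{\bs\in\Sigma}\Pr(E_{i+1}(\bs)\mid\cf_i)^{1/|\Sigma|}\le\Gamma_i\,e^{-2c\eta(1-b_i)}.
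\]
The event $G_{i+1}$ belongs to $\cf_i$, is contained in $G_i$, and implies $b_i\le3/4$. Thus $\E[\Gamma_{i+1}1_{G_{i+1}}]\le e^{-c\eta/2}\,\E[\Gamma_i1_{G_i}]$. By induction, $\Pr(R\cap G_J)\le\E[\Gamma_N1_{G_N}]\le e^{-c\eta N/2}$.
\end{proof}

\begin{proof} (of Proposition \ref{prop:fc_signs})
The value $f(\be_1)$ is a sum of $d^3$ independent signs, so $|f(\be_1)|>2d$ with probability $1-o_d(1)$. A fixed signed sum $\by$ of $d$ distinct $\bw_i$'s has independent coordinates with $\E e^{y_j^2/(4d)}\le\sqrt2$. Hence $\Pr(\|\by\|>4d\sqrt{\log d})\le2^{d/2}d^{-4d}$. There are at most $(2d^3)^d$ such sums, so with probability $1-o_d(1)$ all of them have norm at most $4d\sqrt{\log d}$. In that case, if $\|\bz\|\le\frac1{8\sqrt{\log d}}$ then fewer than $d$ indices $i$ satisfy $|\inner{\bw_i,\bz}|>1/2$. Only these neurons change their value between $\be_1$ and $\be_1+\bz$, each by at most $2$.
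\end{proof}

\subsection{Convolutional first layer}

\begin{proof} (of Theorem \ref{thm:conv_upper})
For $\bs\in\{\pm1\}^d$ let $\bs\cdot X$ be the matrix with rows $s_jX_j$. The function $X\mapsto f(\bs\cdot X)$ is distributed as $f$. So it suffices to fix $f$, draw $\bs$ uniformly, and bound the probability that $f$ is robust at $\bs\cdot X_0$. As $f$ is odd, the set $B=\{\bs:f(\bs\cdot X_0)\le0\}$ has measure at least $1/2$. Let
\[
\phi(\bs)=\min_{\bs'\in B}\|\bs\cdot X_0-\bs'\cdot X_0\|^2.
\]
Changing $s_j$ changes $\phi$ by at most $4\|(X_0)_j\|^2$. The squares of these numbers sum to at most $v^2$, where $v=4\|X_0\|_\spec\|X_0\|$. By McDiarmid's inequality \cite{mcdiarmid}, each of the events $\pm(\phi-\E\phi)\ge\tau v$ has probability at most $e^{-2\tau^2}$. Since $\phi=0$ on $B$, we get $\E\phi\le v$, and then $\Pr(\phi>(1+\tau)v)\le e^{-2\tau^2}$. The same argument for $-f$ completes the proof.
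\end{proof}

For Theorem \ref{thm:conv_lower} we need separated sets. The next two lemmas, proved in Section \ref{sec:trace}, supply them. Both say that a low rank change which keeps a random matrix in the range of $\nu$ cannot move its trace by much.

\begin{lemma}\label{lem:edge}
Let $\nu$ have a hard edge, with support in $[-1,1]$ and constant $\kappa$, and let $A\in M_{d\times d}$ have i.i.d.\ entries with law $\nu$. With probability $1-o_d(1)$, every $D$ with $A-D\in[-1,1]^{d\times d}$ satisfies $\tr(D)\le C_\kappa\,\rank(D)^{3/2}\log^5d$.
\end{lemma}

\begin{lemma}\label{lem:signs}
Let $A\in\{\pm1\}^{d\times d}$ be uniform. With probability $1-o_d(1)$, every $D$ with $D_{ij}\in\{0,A_{ij}\}$ for all $i,j$ satisfies $\tr(D)\le9\,\rank(D)\log_2d$.
\end{lemma}

\begin{proof} (of Theorem \ref{thm:conv_lower})
We apply the second part of Theorem \ref{thm:rank}. For the first item, consider the $k\times d$ matrices whose first non-zero entry is positive. Their measure tends to $1/2$ as $k\to\infty$, and every compact subset of them is $\frac12$-separated. Since $\frac15\sqrt{1/2}>\frac18$, the claim follows.

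For the other items, rescale $\nu$ as in the lemmas, which does not affect ranks. By the central limit theorem, $\Pr(\tr(A)\ge\sqrt d/\log d)=\frac12-o_d(1)$. So there is a compact set $\ca$ of measure $\frac12-o_d(1)$ whose members have entries in the support of $\nu$, have trace at least $\sqrt d/\log d$, and satisfy the conclusion of the relevant lemma. Let $A,A'\in\ca$. In the hard edge case, Lemma \ref{lem:edge} with $D=A+A'$ gives $\rank(A+A')\ge c_\kappa d^{1/3}/\log^4d$. In the Rademacher case, Lemma \ref{lem:signs} with $D=(A+A')/2$ gives $\rank(A+A')\ge c\sqrt d/\log^2d$.
\end{proof}

We turn to Theorem \ref{thm:rank}. The idea behind its second part is that many filters reveal the law of a row of $WX$, and for non-Gaussian weights this law almost determines $X$. Let $\hat\nu$ be the characteristic function of $\nu$, which is real, and put $\hat\nu_d(\zeta)=\prod_{j}\hat\nu(\zeta_j)$ for $\zeta\in\reals^d$.

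\begin{lemma}\label{lem:ica}
Let $\nu$ be non-Gaussian, and let $Y,Y'\in M_{d\times d}$ satisfy $\|Y-I\|,\|Y'-I\|\le\rho$. If $\hat\nu_d(Y\xi)=\hat\nu_d(Y'\xi)$ whenever $\|\xi\|\le1$, then $Y$ and $Y'$ differ in at most $24\rho^2$ rows.
\end{lemma}

\begin{proof} (of Theorem \ref{thm:rank})
For the first part, fix a value of $g$ for which the probability of robustness exceeds $p$. Stack the $w$ blocks of $W$, each of size $m\times d$, into a matrix $A\in M_{mw\times d}$. Then $f(X)$ is a fixed odd function of $AX$. The set of $A$ for which $f>0$ on the whole ball is open, and by symmetry has measure greater than $p/2$. Let $\ca$ be a compact subset with $\nu(\ca)>p/2$. Suppose that $A,A'\in\ca$ and $\rank(A+A')\le r$. Let $P$ be the orthogonal projection onto the row space of $A+A'$, and let $X=(I-P)X_0$. Then $\|X-X_0\|\le\sqrt r\|X_0\|_\spec$ and $AX=-A'X$. An odd function cannot be positive at both $AX$ and $A'X$, so $\ca$ is $r$-separated.

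For the second part let $\rho=\sqrt r/5$. For $A,A'\in\ca$ and $\|Y-I\|,\|Y'-I\|\le\rho$, consider
\[
\Theta=\|AY+A'Y'\|+\max_{\|\xi\|\le1}|\hat\nu_d(Y\xi)-\hat\nu_d(Y'\xi)|.
\]
We claim that $\Theta>0$. Otherwise $(A+A')Y=A'(Y-Y')$ has rank at most $24\rho^2$ by Lemma \ref{lem:ica}. The kernel of $Y$ has dimension at most $\|Y-I\|^2\le\rho^2$. So $\rank(A+A')\le25\rho^2=r$, a contradiction. By compactness there is $\epsilon>0$ such that $\Theta>2\epsilon$ for all such $A,A',Y,Y'$.

Let $\cb$ be the set of $B\in M_{m'\times d}$ such that $\|B\|\le M$ and
\[
\Big|\frac1{m'}\sum_{i=1}^{m'}\cos\inner{B_i,\zeta}-\hat\nu_d(\zeta)\Big|\le\epsilon\qquad\text{whenever }\|\zeta\|\le1+\rho.
\]
Empirical characteristic functions converge almost surely, uniformly on compact sets. So we can choose $m'$, and then $M$, with $2\nu(\ca)\nu(\cb)>p$. View $\ca\times\cb$ as a set of weight matrices $W$, with $A$ stacked above $B$, and define the compact set
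\[
\ck=\left\{\tanh(WX):\ W\in\ca\times\cb,\ \|X-X_0\|\le\rho\,\smin(X_0)\right\}.
\]
We claim that $\ck\cap(-\ck)=\emptyset$. Otherwise $WX=-W'X'$ for two admissible pairs. Multiply on the right by the pseudo-inverse $X_0^+$. The matrices $Y=XX_0^+$ and $Y'=X'X_0^+$ are within $\rho$ of $I$, and satisfy $AY=-A'Y'$ and $BY=-B'Y'$. The second equality and the definition of $\cb$ give $|\hat\nu_d(Y\xi)-\hat\nu_d(Y'\xi)|\le2\epsilon$ for $\|\xi\|\le1$. So $\Theta\le2\epsilon$, a contradiction.

The function equal to $\pm1$ on $\pm\ck$ is therefore odd and continuous, and hence a uniform limit of odd polynomials. All odd Taylor coefficients of $\tanh$ are non-zero. So the closed span of the functions $\tanh\inner{\bu,\cdot}$ on $\ck\cup(-\ck)$ contains every odd power of a linear form, and with them every odd polynomial. Thus some finite sum $\sum_lc_l\tanh\inner{\bu_l,\cdot}$ is positive on $\ck$. Use the $\bu_l$ as the second layer and the $c_l$ as the third. The resulting network is $\rho\,\smin(X_0)$-robust whenever $W$ or $-W$ lies in $\ca\times\cb$. These two events are disjoint, so their union has probability $2\nu(\ca)\nu(\cb)>p$.
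\end{proof}

\begin{proof} (of Lemma \ref{lem:ica})
Call $j$ \emph{good} if both $Y_j$ and $Y_j'$ are within $1/2$ of $\be_j$. At most $8\rho^2$ indices are not good. A row with a good index $j$ makes an angle of at most $30^\circ$ with $\be_j$, so rows with different good indices are not parallel. Hence each of the at most $16\rho^2$ non-zero rows of $Y$ and $Y'$ with other indices is parallel to $Y_j$ for at most one good $j$. Discard these $j$ as well. It suffices to prove that $Y_j=Y_j'$ for every remaining $j$.

The function $\psi=\log\hat\nu$ is real and continuous near $0$, and $\psi(0)=0$. For small $\xi$ we have $\sum_k\psi(\inner{Y_k,\xi})=\sum_k\psi(\inner{Y'_k,\xi})$. If $Y_j'$ is parallel to $Y_j$, write $Y'_j=\theta Y_j$ with $\theta>0$. Otherwise put $\theta=0$. With $\varphi(t)=\psi(t)-\psi(\theta t)$, the identity takes the form
\[
\varphi(\inner{Y_j,\xi})=\sum_{l=1}^q\pm\psi(\inner{\bv_l,\xi}),
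\]
where no $\bv_l$ is parallel to $Y_j$. Choose $\xi_l\perp\bv_l$ with $\inner{Y_j,\xi_l}=1$. Taking successive differences in $\xi$ with steps $\delta\xi_1,\ldots,\delta\xi_q$ annihilates the right side. So the $q$'th difference of $\varphi$ with step $\delta$ vanishes on a fixed neighborhood of $0$, for all small $\delta$. Every sufficiently fine mollification of $\varphi$ then has zero $q$'th derivative near $0$. Hence $\varphi$ is a polynomial near $0$, with $\varphi(0)=0$.

If $\theta<1$ then $\psi(t)=\varphi(t)+\sum_{i\ge1}\varphi(\theta^it)$, and if $\theta>1$ then $\psi(t)=-\sum_{i\ge1}\varphi(\theta^{-i}t)$. In both cases $\psi$ is a polynomial near $0$. By Marcinkiewicz's theorem (see \cite{klr}, Chapter 1), a law whose characteristic function is the exponential of a polynomial near $0$ is Gaussian or a point mass. Therefore $\theta=1$.
\end{proof}

\section{Stability of the trace under low rank changes}\label{sec:trace}

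\subsection{Proof of Lemma \ref{lem:edge}}
Assume $d\ge100$ and write $L=\log d$. In this subsection constants may depend on $\kappa$. Call $D$ \emph{feasible} if $A-D\in[-1,1]^{d\times d}$. The entries of a feasible matrix lie in $[-2,2]$. The randomness of $A$ enters only through the following lemma.

\begin{lemma}\label{lem:count}
With probability $1-o_d(1)$ the following holds. Let $D$ be feasible and $S\subseteq\{1,\ldots,d\}$. Suppose that $D_{ij}=\inner{\bu_i,\bv_j}$ for $i,j\in S$, where $\|\bu_i\|^2,\|\bv_j\|^2\le\gamma$. Then for every $\epsilon>0$, the number $N(\epsilon)$ of entries of $D_S$ with absolute value above $\epsilon$ is at most $C|S|L^2\gamma^2/\epsilon^3$.
\end{lemma}

We first derive Lemma \ref{lem:edge} from it. Let $D$ be feasible, of rank $r\ge1$. We may assume $\tr(D)\ge2$. The diagonal entries in $(1/d,2]$ then sum to at least $\tr(D)/2$. Splitting this interval dyadically, we find $\theta\ge1/d$ and a set $S_0$ such that $D_{jj}\ge\theta$ on $S_0$ and
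\begin{equation}\label{eq:dyadic}
\tr(D)\lesssim L\,\theta|S_0|.
\end{equation}

Next we pass to a submatrix whose norm is not carried by a few rows and columns. Let $\beta=1/(10L)$ and start from $S=S_0$. As long as some $S'\subseteq S$ has $|S'|\ge(1-\beta)|S|$ and $\|D_{S'}\|\le\|D_S\|/2$, replace $S$ by $S'$. The norm always lies in $[1/d,2d]$, so there are at most $\log_2(2d^2)\le5L$ steps. The final set $S$ thus has size $k\ge|S_0|/2$. Put $F=\|D_S\|$.

The singular values of $D_S$ sum to at most $\sqrt rF$. So the singular value decomposition gives $D_{ij}=\inner{\bu_i,\bv_j}$ on $S$, with $\sum_i\|\bu_i\|^2=\sum_i\|\bv_i\|^2\le\sqrt rF$. Let $\gamma=2\sqrt rF/(\beta k)$, and let $S'$ consist of the $i\in S$ with $\|\bu_i\|^2,\|\bv_i\|^2\le\gamma$. By Markov's inequality $|S'|\ge(1-\beta)k$, and hence $\|D_{S'}\|>F/2$. Apply Lemma \ref{lem:count} to $S'$. With $\epsilon_0=F/(4k)$,
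\[
\frac{F^2}4\le\int_0^\infty2\epsilon N(\epsilon)\,d\epsilon\le k^2\epsilon_0^2+\frac{CkL^2\gamma^2}{\epsilon_0}\le\frac{F^2}{16}+CL^4rF.
\]
So $F\lesssim L^4r$, and $\theta k\le\tr(D_S)\le\sqrt rF\lesssim L^4r^{3/2}$. Together with \eqref{eq:dyadic} this proves Lemma \ref{lem:edge}.

\subsubsection{Proof of Lemma \ref{lem:count}}
We use two classical results (see \cite{matousek}, Sections 6.2 and 15.2). The first is the bound on sign patterns: $N\ge v$ real polynomials of degree at most $2$ in $v$ variables attain at most $(100N/v)^v$ sign vectors in $\{-1,0,1\}^N$. The second is the Johnson--Lindenstrauss lemma in its inner product form: for $0<\epsilon\le\gamma$, any $2d$ vectors of squared norm at most $\gamma$ can be mapped to $\reals^q$, with $q\le CL\gamma^2/\epsilon^2$, so that every inner product changes by at most $\epsilon/3$.

A \emph{$(k,q)$-pattern} is a matrix $P$, indexed by $S\times S$ for some set $S$ of size $k$, of the form
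\[
P_{ij}=\sign(M_{ij})\,1_{|M_{ij}|>1}\qquad\text{with }\rank(M)\le q.
\]
For $q\le k$, write $M$ as a product of a $k\times q$ and a $q\times k$ matrix. Then $P$ is determined by $S$ and by the signs of the $2k^2$ quadratic polynomials $M_{ij}\pm1$ in $2kq$ variables. So there are at most $d^k(100d)^{2kq}\le d^{5kq}$ such patterns. This bound also holds for $q>k$, as no new patterns arise.

Let $|P|$ be the size of the support of $P$. Say that $A$ \emph{allows $P$ with margin $t$} if $P_{ij}A_{ij}>-1+t$ on this support. For $t\le1$, the hard edge assumption bounds the probability of this by $e^{-\kappa t|P|}$. Apply this bound with $t=8kqL/(\kappa|P|)$, for every pattern for which this number is at most $1$. Since $\sum_{k,q\ge1}d^{5kq}d^{-8kq}=o_d(1)$, with probability $1-o_d(1)$ we have
\begin{equation}\label{eq:allow}
t|P|\le8kqL/\kappa\quad\text{whenever $A$ allows a $(k,q)$-pattern $P$ with margin $t\le1$.}
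\end{equation}

Assume \eqref{eq:allow}, and let $D,S,\gamma,\epsilon$ be as in the lemma. If $\epsilon\ge\min(\gamma,2)$ then $N(\epsilon)=0$. Otherwise the Johnson--Lindenstrauss lemma gives a matrix $M$ of rank at most $q\le CL\gamma^2/\epsilon^2$ whose entries are within $\epsilon/3$ of those of $D_S$. Let $P$ be the pattern of $3M/(2\epsilon)$. Its support contains every entry with $|D_{ij}|>\epsilon$, and on its support $P_{ij}D_{ij}>\epsilon/3$. Feasibility gives $P_{ij}A_{ij}\ge-1+P_{ij}D_{ij}$, so $A$ allows $P$ with margin $\epsilon/3$. By \eqref{eq:allow}, $N(\epsilon)\le|P|\lesssim|S|qL/\epsilon\lesssim|S|L^2\gamma^2/\epsilon^3$. \qed

\subsection{Proof of Lemma \ref{lem:signs}}
Call $M\in\{0,\pm1\}^{d\times d}$ \emph{$\ell$-simple} if some of its rows form a basis of its row space with at most $\ell$ non-zero entries in total, and the same holds for its columns. If these rows and columns are indexed by $I$ and $J$, then $M=M_{\cdot,J}(M_{I,J})^{-1}M_{I,\cdot}$. So $M$ is determined by two lists of at most $\ell$ signed positions, and for $d\ge2$ there are at most $(2d^2+1)^{2\ell}\le d^{8\ell}$ such matrices. A fixed matrix with $N$ non-zero entries agrees with $A$ on its support with probability $2^{-N}$. Hence, with probability at least $1-\sum_{\ell\ge1}d^{-\ell}$, the following holds for all $\ell\ge1$: every $\ell$-simple matrix that agrees with $A$ on its support has at most $9\ell\log_2d$ non-zero entries.

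Assume this event, and let $D$ be as in the lemma. Let $S_0$ be the support of its diagonal, which we may assume is non-empty. Choose a non-empty $S\subseteq S_0$ that minimizes $\lambda=\rank(D_S)/|S|$, and let $N$ be the number of non-zero entries of $D_S$. By minimality, any $t$ rows of $D_S$ have rank at least $\lambda t$.

Call the number of non-zero entries in a row its weight, and select a row basis of $D_S$ greedily, in order of increasing weight. For every $y$, the basis rows of weight at most $y$ span all rows of weight at most $y$, so they make up at least a $\lambda$ fraction of them. The whole basis is exactly a $\lambda$ fraction of all rows. So it contains at most a $\lambda$ fraction of the rows of weight greater than $y$. Summing over $y=0,1,2,\ldots$, the basis has total weight at most $\lambda N$. The same argument applies to columns.

Thus $D_S$, padded with zeros, is $\lfloor\lambda N\rfloor$-simple, and it agrees with $A$ on its support. It follows that $N\le9\lambda N\log_2d$. Finally,
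\[
\tr(D)\le|S_0|\le\frac{\rank(D_{S_0})}{\lambda}\le9\,\rank(D)\log_2d,
\]
which proves the lemma. \qed

\end{document}
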